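# Excluding any matroid minor can exponentially slow down branch-and-cut learning of Bayesian network structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connected matroids induce facet-defining inequalities for the integer programs used to learn Bayesian network structure. We show that, in the worst case, no proper minor-closed class of matroids can stand in for all of them. Consider the BIC score with at most two parents per node. For each such class we construct binary databases over $n$ variables, of polynomial size, on which one matroid inequality proves optimality without branching. In contrast, every branch-and-cut proof based on the matroids in the class, $k$-cluster inequalities, split cuts and node-ordering variables has size at least $2^{n^{1/7}}$. Without ordering variables, other databases give the bound $2^{\Omega(n)}$. If the class omits a binary matroid, the decisive inequality can be taken from a family that is separable in polynomial time.

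## 1 INTRODUCTION

This theoretical paper asks how much matroids can contribute to exact learning of *Bayesian network* (BN) structure, and which matroids are needed. We first recall how the question arose in the *integer linear programming* (ILP) approach. Then we describe the results and the sources of the methods.

### 1.1 MATROIDS IN THE ILP APPROACH

Jaakkola, Sontag, Globerson and Meila (2010) and Cussens (2010) encoded directed graphs by *family variables*. The former enforced acyclicity by *cluster inequalities*, the latter by auxiliary variables that order the nodes. Cussens (2011) added *$k$-cluster inequalities* and general-purpose Gomory cuts, and Bartlett and Cussens (2013) developed a branch-and-cut solver along these lines. Finding a violated cluster inequality is NP-hard, even with two parents per node (Cussens, Järvisalo, Korhonen, Bartlett, 2017).

Building on (Cussens, Haws, Studený, 2017), Studený (2015) obtained a facet from each connected matroid on two or more variables. Uniform matroids give the $k$-cluster inequalities. He hoped that the new inequalities would improve running times and asked for a fast separation algorithm. As sources of matroids he proposed graphs and catalogues of small matroids. The facet property alone does not tell us whether these inequalities shorten the computation, since a solver can derive them by branching and cutting.

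### 1.2 RESULTS AND METHODS

We prove that a single matroid inequality can save exponentially much work, and that this remains true when the solver already has all inequalities from any given proper minor-closed class (Theorems 2 and 3). Thus graphic matroids and finite catalogues do not suffice. Neither do the matroids representable over all fields taken together. These are worst-case results on proving optimality, for constructed binary databases, the BIC score and a limit of two parents.

We also give a polynomial-time separation algorithm for a family of inequalities which, under that limit, includes those of all simple binary matroids (Theorem 4). This family already yields an exponential saving (Corollary 1).

The main new tool is a gadget, called a *valve*, which uses three-element circuits to force an arbitrary prescribed minor. Without ordering variables, valves force a proof to use exponentially many inequalities; this way of bounding proof size appears in (Dadush, Tiwari, 2020). With ordering variables the ILP has polynomial size and counting no longer suffices. We then use the interpolation method for general branching of Gläser and Pfetsch (2024), which builds on (Pudlák, 1997). We combine it with the sunflower lemma for matchings of Cavalar, Göös, Riazanov, Sofronova and Sokolov (2026).

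### 1.3 PAPER STRUCTURE

Definitions are collected in § 2, and § 3 prepares the tools for bounding proof size. The main result is proved in § 4. The separation algorithm and an example are in § 5, and § 6 discusses the consequences.

## 2 BASIC CONCEPTS

Let $N$ be a set of $n$ binary BN variables, also called *nodes*. We write $S+e$ and $S-e$ for adding and removing one element.

### 2.1 STRUCTURE LEARNING CONCEPTS

A *family* is a pair $(a\,|\,B)$ with $a\in N$ and $\emptyset\ne B\subseteq N-a$. Except in Theorem 4, all families and graphs obey the parent limit $|B|\le 2$.

A directed graph $G$ over $N$, possibly cyclic, is encoded by the vector $\eta_G$. Its component $\eta_G(a\,|\,B)$ is 1 if $B$ is the parent set $\mathrm{pa}_G(a)$, and 0 otherwise. A node without parents is a *source*. An acyclic directed graph is called a DAG.

For a database with $m$ rows and empirical mutual information $I$, put
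$$o(a\,|\,B)=m\cdot I(a;B)-\tfrac12\,(2^{|B|}-1)\ln m. \tag{1}$$
The BIC score of a DAG $G$ is $\langle o,\eta_G\rangle$ plus a constant. The maximum of $\langle o,\eta_G\rangle$ over DAGs is denoted by $\mathrm{opt}$.

### 2.2 MATROID INEQUALITIES

Matroid terminology follows (Oxley, 1992). A matroid $L$ on a set $E$ has rank $r(L)$, closure operator $\mathrm{cl}_L$ and *nullity* $\nu(L)=|E|-r(L)$. It is *free* if $\nu(L)=0$. A *triangle* is a circuit with three elements. A *proper minor-closed class* is closed under minors and isomorphism and omits at least one matroid.

The *inequality of* a loopless matroid $L$ on $N$ is
$$\sum_{(a|B)\,:\ a\in \mathrm{cl}_L(B)}\eta(a\,|\,B)\ \le\ \nu(L). \tag{2}$$
A matroid on a subset of $N$ is extended to $N$ by coloops. For a connected matroid with at least two elements, (2) is the facet-defining inequality of (Studený, 2015, Theorem 3), restricted to the permitted families.

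Call a node $e$ of a graph $G$ *spanned* if $e\in\mathrm{cl}_L(\mathrm{pa}_G(e))$. At $\eta_G$, the left side of (2) counts the spanned nodes. If $G$ is a DAG, induction along a topological order shows that its unspanned nodes span $L$. This proves that (2) is valid. We call a DAG *tight* for $L$ if it attains equality, which happens iff its unspanned nodes are independent.

### 2.3 BRANCH-AND-CUT PROOFS

We allow *ordering variables* $\sigma(a,b)$ for distinct nodes $a,b$. A point $P=(\eta,\sigma)$ is *feasible* if $\eta=\eta_G$ for a DAG $G$ and $\sigma$ is the 0-1 encoding of a total order in which parents precede their children.

An inequality is *$w$-local* if it holds for all feasible points and involves the variables $\eta(a\,|\,\cdot)$ of at most $w$ nodes $a$. It may involve $\sigma$ arbitrarily. The following are all 1-local:

- non-negativity and the *convexity constraints* $\sum_B\eta(a\,|\,B)\le1$;
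- the constraints linking the parent set of a node to the order;
- all facets of the linear ordering polytope.

For a class $\mathcal M$ of matroids, the *reservoir* $\mathcal R(\mathcal M,w)$ consists of all $w$-local inequalities, all $k$-cluster inequalities, and the inequalities of all loopless members of $\mathcal M$ on subsets of $N$.

A *branching tree* is a rooted binary tree. The two edges leaving each inner vertex carry inequalities $\langle\alpha,P\rangle\le\beta$ and $\langle\alpha,P\rangle\ge\beta+1$, with $\alpha$ and $\beta$ integral and otherwise arbitrary. A *proof of optimality* from a reservoir consists of a branching tree and a finite subset $\mathcal A$ of the reservoir. At each leaf, $\mathcal A$ and the inequalities on the path from the root must imply $\langle o,\eta\rangle\le\mathrm{opt}$ over the reals. The *size* of the proof is $|\mathcal A|$ plus the number of vertices.

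This is the stabbing planes model of Beame *et al.* (2018). It includes Gomory cuts and all other rational split cuts. Indeed, one scales the cut to be integral, branches on it, and closes the violating side by branching on the split. Arrow indicators, characteristic imsets and positions in the order are integral linear functions of $P$, so they may be used in branching as well.

## 3 TOOLS FOR BOUNDING PROOF SIZE

Let $p$ be a large integer and consider vertices $u_1,\dots,u_p,v_1,\dots,v_p$. Let $X$ be the set of perfect matchings between the $u_i$ and the $v_j$; we write $j=x(i)$ if $x$ matches $u_i$ with $v_j$. Let $Y$ be the set of 0-1 colourings $y$ of the vertices with
$$\sum_i y(u_i)-\sum_j y(v_j)=1 .$$
A colouring *accepts* a partial matching if each matched pair is monochromatic. Let $\mu$ be the uniform distribution on colourings with an odd number of ones; these include $Y$. The next fact is Lemma 2 of (Cavalar *et al.*, 2026).

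**THEOREM 1** *There is a constant $c_0$ with the following property for $0<\varepsilon<1/2$. Every family of at least $(c_0\ell\log^2(\ell/\varepsilon))^\ell$ matchings with $\ell$ pairs has a subfamily of at least two members whose intersection $\zeta$ satisfies*
$$\mu\{\,y:\ y\text{ accepts }\xi\setminus\zeta\text{ for some }\xi\text{ in the subfamily}\,\}\ \ge\ 1-\varepsilon .$$

### 3.1 INTERPOLATION

Consider real functions on the disjoint union $\Omega$ of $X$ and $Y$. A function $g$ is *covered* by $g'$ and $g''$ if, for all $\omega,\omega'\in\Omega$,
$$g(\omega)>g(\omega')\ \Longrightarrow\ g'(\omega)>g'(\omega')\ \text{ or }\ g''(\omega)>g''(\omega').$$
A *derivation* of $g$ from given initial functions is a sequence ending with $g$ in which each member is covered by two, possibly equal, initial or earlier functions. Only comparisons matter, so a lexicographically ordered pair of functions may be treated as one function.

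Suppose $P(x,y)=P'(x)+P''(y)$ with integral vectors $P'(x)$ and $P''(y)$. To an inequality $J$ of the form $\langle\alpha,P\rangle\le\beta$ assign the function
$$f_J(x)=\langle\alpha,P'(x)\rangle,\qquad f_J(y)=\beta-\langle\alpha,P''(y)\rangle .$$
Thus $P(x,y)$ violates $J$ iff $f_J(x)>f_J(y)$. The next lemma recasts the binary search argument of Gläser and Pfetsch (2024) in the form we need.

**LEMMA 1** Let a branching tree have at most $s$ vertices, and let $\mathcal A$ be a set of at most $s$ inequalities. Assume that, at every leaf, $\mathcal A$ and the path inequalities have no common real solution. Then the indicator function of $X$ has a derivation of length $(2s)^{O(\log p)}$ from the functions $f_J$, $J\in\mathcal A$.

**Proof:** Put $d=\lceil\log_2(p!+1)\rceil$ and define $\rho$ by $2^\rho=4d+1$.

Take a vertex with path inequalities $J_1,\dots,J_j$ whose subtree has $l$ leaves, and take arbitrary functions $\varphi_1,\dots,\varphi_j$. Call $x\in X$ *admissible* if $\varphi_i(x)\ge f_{J_i}(x)$ for all $i$. Call $y\in Y$ *admissible* if $\varphi_i(y)\le f_{J_i}(y)$ for all $i$.

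We claim that some 0-1 function, equal to 1 at admissible $x$ and to 0 at admissible $y$, has a derivation of length at most $3s\,l^\rho$ from the $f_J$, $J\in\mathcal A$, and the $\varphi_i$. At the root this gives the lemma. We use induction on $l$.

At a leaf, Farkas' lemma gives a non-negative combination of the $f_J$ and $f_{J_i}$ that is zero on $X$ and negative on $Y$. Replace each $f_{J_i}$ by $\varphi_i$. The result is non-negative at admissible $x$ and negative at admissible $y$. Its partial sums, followed by the indicator of its non-negativity, form a derivation of length at most $2s+1$.

At an inner vertex, let the two subtrees have $l_1\le l_2$ leaves. Let $f$ be the integer-valued function of the inequality leading to the first one. The function of the other inequality is $-f$ on $X$ and $-f-1$ on $Y$. Choose integers $\tau(0)>\dots>\tau(2^d-1)$ that include all values of $f$ on $X$, with $\tau(0)>\max_\Omega f$.

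Put $h_d=0$. For $i=d-1,\dots,0$, apply the claim to the first subtree with $\varphi_{j+1}=\tau(h_{i+1}+2^i)$. Call the resulting function $g_i$ and put $h_i=h_{i+1}+2^ig_i$. For admissible $y$, and for admissible $x$ with $f(x)=\tau(i_x)$, downward induction on $i$ gives
$$\tau(h_i(y))>f(y),\qquad i_x<h_i(x)+2^i .$$
Indeed, $g_i(y)=1$ forces $\varphi_{j+1}(y)>f(y)$, and $g_i(x)=0$ forces $\varphi_{j+1}(x)<f(x)$. In the other two cases the bound is inherited.

Hence $\psi=-\tau(h_0)$ satisfies $\psi(x)\ge-f(x)$ and $\psi(y)\le-f(y)-1$ at admissible points. Applying the claim to the second subtree with $\varphi_{j+1}=\psi$ gives the required function.

It remains to derive $\psi$. In the derivation of $g_i$, replace each member, and each initial function $g$ that is used, by the lexicographic pair $(h_{i+1},g)$. This preserves covering. For an initial function $g\ne\varphi_{j+1}$, the pair is covered by $h_{i+1}$ and $g$. For $g=\varphi_{j+1}$, it is covered by $h_{i+1}$ alone. Finally, $h_i$ is covered by $(h_{i+1},g_i)$, because $h_{i+1}$ is a multiple of $2^{i+1}$.

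Thus $\psi$ is derived in at most $d(9s\,l_1^\rho+1)+2\le 4d\cdot3s\,l_1^\rho$ steps. By convexity, $4d\,l_1^\rho+l_2^\rho\le(l_1+l_2)^\rho$, which completes the induction. □

### 3.2 FENCES

Put $w=\lceil p^{0.3}\rceil$. Given a function $g$, a matching $x\in X$ and a set $Y'\subseteq Y$, a *fence* for $x$ on $Y'$ is a partial matching $\xi\subseteq x$ accepted by no $y\in Y'$ with $g(y)<g(x)$. The function $g$ is *fenced* if every $x\in X$ has a fence on $Y$ with at most $w$ pairs.

The term is borrowed from Haken and Cook (1999). The following argument is a real-valued version of Razborov's (1985) approximation method as used by Cavalar *et al.* (2026).

**LEMMA 2** For large $p$, every derivation of the indicator function of $X$ from fenced functions is longer than $2^w$.

**Proof:** Put $\varepsilon=p^{-7w}$. We first describe a *shrinking step* for a function $g$, a set $Y'\subseteq Y$ and an integer $\ell$ with $w<\ell\le2w$.

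The sets $Y_x=\{y\in Y': g(y)<g(x)\}$ are nested. For each matching $\zeta$ with fewer than $\ell$ pairs, consider the sets $\{y\in Y_x: y\text{ accepts }\zeta\}$, $x\in X$. Delete from $Y'$ the largest of them having measure at most $\varepsilon$, if there is one. Let $Y''$ be what remains. There are at most $p^{4w}$ matchings $\zeta$, so the deleted measure is at most $p^{-3w}$.

Call $x$ *lost* if it has a fence $\xi_x$ with $\ell$ pairs on $Y'$ but no smaller fence on $Y''$. Suppose at least $(p/4)^\ell$ of these $\xi_x$ are distinct. Theorem 1 applies to them, since $\ell\log^2(\ell/\varepsilon)=o(p)$. It gives a subfamily whose intersection $\zeta$ has fewer than $\ell$ pairs.

Among the lost $x$ with $\xi_x$ in this subfamily, let $x_0$ minimize $g$. No $y\in Y_{x_0}$ accepts any member of the subfamily. Hence those $y\in Y_{x_0}$ that accept $\zeta$ have measure at most $\varepsilon$, and they were deleted. So $\zeta$ is a smaller fence for $x_0$ on $Y''$, a contradiction.

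A fixed matching with $\ell$ pairs lies in at most a fraction $(2/p)^\ell$ of $X$. Therefore at most a fraction $2^{-\ell}$ of $X$ is lost.

Now go through a derivation of length at most $2^w$. We maintain that each surviving $x$ has, for each initial or processed function, a fence with at most $w$ pairs on the surviving colourings. If $g$ is covered by $g'$ and $g''$, the union of their fences is a fence for $g$ with at most $2w$ pairs. Apply the shrinking step for $\ell=2w,\dots,w+1$, discarding lost matchings. This restores the invariant. It discards less than a fraction $2^{-w}$ of $X$, and colourings of measure at most $wp^{-3w}$.

At the end some $x$ survives, and the deleted colourings have measure at most $p^{-w}$. Let $\xi$ be the fence of $x$ for the indicator function of $X$. Then every $y\in Y$ accepting $\xi$ has been deleted. However, with $p'=p-|\xi|$, these colourings have measure
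$$2\cdot2^{-|\xi|}\binom{2p'}{p'+1}4^{-p'}\ \ge\ \frac{2^{-w}}{2\sqrt p}\ >\ p^{-w},$$
a contradiction. □

## 4 MAIN RESULT

A directed graph on the ground set of a matroid is *triangular* if each node that is not a source forms a triangle with its parents.

### 4.1 FROM MATROIDS TO DATABASES

**LEMMA 3** Let $M$ be a loopless, non-free matroid on $N$ that has a triangular DAG with $r(M)$ sources. There are a binary database with $O(n^8)$ rows and a number $\gamma>0$ such that:

- the inequality of $M$ and $\eta\ge0$ imply $\langle o,\eta\rangle\le\mathrm{opt}$;
- every triangular graph $G$ with $r(M)-1$ sources has $\langle o,\eta_G\rangle=\mathrm{opt}+\gamma$.

**Proof:** Let $M$ have $t$ triangles. For each triangle, assign to the nodes vectors over $\mathrm{GF}(2)$ of length $3+\lceil\log_2n\rceil$. The three nodes of the triangle get the three non-zero vectors supported on the first two coordinates. The other nodes get distinct vectors beginning with $(0,0,1)$. The triangle is then the only non-empty set of at most three nodes with zero sum.

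Form a block with one row for each linear functional, listing its values at the nodes. The block has $R$ rows, where $8n\le R<16n$. The database consists of $tn$ copies of each block, so $m=t^2nR\le16n^8$.

Every set of at most three variables that is not a triangle is uniformly distributed. A triangle has even parity with frequency $\frac12+\frac1{2t}$. Hence all families forming a triangle have the same mutual information, which is at least $1/(2t^2)$ by Pinsker's inequality. By (1) they share a coefficient
$$\gamma\ \ge\ 4n^2-\tfrac32\ln(16n^8)\ >\ 0,$$
and all other families have negative coefficients.

Every family forming a triangle occurs in the inequality of $M$. So this inequality and $\eta\ge0$ imply $\langle o,\eta\rangle\le\gamma\,\nu(M)$. The given DAG attains this value, and both claims follow. □

### 4.2 VALVES

Fix a proper minor-closed class $\mathcal M$. We choose a simple matroid $H$ with an element $a$ such that

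> $H/a$ is connected, non-uniform and not in $\mathcal M$.

To do so, start with a matroid outside $\mathcal M$ and add a loop and a coloop, which makes it non-uniform. Its free coextension is loopless, and a free extension of that is connected. A further free coextension, by the element $a$, is simple.

If $\mathcal M$ omits a $\mathrm{GF}(q)$-representable matroid, we may instead take for $H$ a projective geometry over $\mathrm{GF}(q)$ of sufficiently large rank. We call this the *representable case*.

In either case, no member of $\mathcal M$ and no uniform matroid has an $H/a$-minor, even after coloops are added.

**LEMMA 4** There is a connected matroid $K$ on a set $E$, with a triangle $\{a,b,c\}$, that has the following property. Let $\mathcal D$ be the set of its triangular DAGs with exactly $r(K)$ sources, one of which is $a$. Then $\mathcal D\neq\emptyset$, and every loopless matroid $L$ on $E$ for which all members of $\mathcal D$ are tight is free or has an $H/a$-minor. In the representable case, $K$ is $\mathrm{GF}(q)$-representable.

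**Proof:** Say that a set *generates* the elements reached from it by repeatedly adding the third element of a triangle. We first extend $H$ to a simple matroid $K_0$ of the same rank, with every element in a triangle, such that:

(i) every independent set of $H$ generates its closure in $H$, and every basis of $H$ generates $K_0$;

(ii) for every element $F$ of $K_0$ outside $H$, there are a basis $B\ni a$ of $H$ and $e\in B-a$ such that $B-e+F$ generates $K_0$.

In the representable case, $K_0=H$ has these properties.

In general we use an iterated form of the Dilworth truncation. The elements of $K_0$ are the non-empty flats of $H$, with singletons identified with elements of $H$. For a collection $\mathcal F$ of such flats put
$$f(\mathcal F)=r_H\Big(\bigcup\mathcal F\Big)-\min_{F\in\mathcal F}r_H(F)+1,$$
where the empty minimum is $r(H)$. This function is integral, non-decreasing and submodular. By the Edmonds–Rota theorem (Oxley, 1992, § 12.1), there is a matroid $K_0$ in which $\mathcal F$ is independent iff $|\mathcal F'|\le f(\mathcal F')$ for all non-empty $\mathcal F'\subseteq\mathcal F$.

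The formula shows that $K_0$ is simple, restricts to $H$ and has rank $r(H)$. Moreover, if a flat covers two distinct non-empty flats in the lattice of $H$, then $f$ equals 2 on these three, so they form a triangle. Since $r(H)\ge2$, every element lies in such a triangle. We make two observations.

First, an independent set $I$ of $H$ generates the element $\mathrm{cl}_H(I')$ for each non-empty $I'\subseteq I$. This follows by induction on $|I'|$.

Second, a chain of flats $F_1\subset\dots\subset F_j$ with $r_H(F_i)=i$ generates every non-empty flat $A\subseteq F_j$. Put $F_0=\emptyset$ and use downward induction on the largest $i$ with $F_i\subseteq A$. If $A=F_i$ there is nothing to prove. Otherwise $A^+=\mathrm{cl}_H(A\cup F_{i+1})$ covers $A$ and properly contains $F_{i+1}$. So it also covers a flat $A'\supseteq F_{i+1}$. Both $A'$ and $A^+$ are generated by induction, and $\{A,A',A^+\}$ is a triangle.

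These observations give (i). For (ii), choose a basis $I$ of the flat $F$, containing $a$ if $a\in F$. Extend $I\cup\{a\}$ to a basis $B$ of $H$ and take $e\in I-a$. The set $I-e+F$ generates a chain as above ending with $F$. Hence it generates $e$, and (ii) follows from (i).

Let $K$ arise from $K_0$ by adding a parallel *twin* of each element other than $a$. Call $S$ a *source set* if it is the set of sources of a member of $\mathcal D$. Every subset of $K_0$ that has $r(K)$ elements, contains $a$ and generates $K_0$ is a source set: record the generation as a DAG and attach the twins as childless nodes. In particular, $\mathcal D\ne\emptyset$. Swapping an element with its twin preserves $\mathcal D$. So each $e\neq a$ is childless and not a source in some member of $\mathcal D$.

Call two elements *exchangeable* if replacing one by the other turns some source set into another. Any two elements of the connected matroid $H/a$ lie in a common circuit, so they are exchangeable by (i). By (ii) and the swapping of twins, exchangeability links all of $E-a$. Source sets are bases of $K$, and $a$ lies in a triangle $\{a,b,c\}$. Hence $K$ is connected.

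Now let all members of $\mathcal D$ be tight for a loopless matroid $L$, so that each has $\nu(L)$ spanned nodes. Given $e\ne a$, take a member in which $e$ is childless and not a source. Its parents can be replaced by any pair forming a triangle of $K$ with $e$, without leaving $\mathcal D$. Therefore $e$ lies in the $L$-closure of all such pairs or of none. Let $Q\subseteq E-a$ be the set of elements of the first kind.

A member of $\mathcal D$ with source set $S$ has $|Q\setminus S|$ spanned nodes. So $|Q\cap S|$ does not depend on $S$, and exchangeable elements are both in $Q$ or both outside it. Thus $Q=\emptyset$ or $Q=E-a$.

If $Q=\emptyset$, then $\nu(L)=0$. Let $Q=E-a$. Every basis of $H$ containing $a$ is a source set, hence independent in $L$ by tightness. If $C$ is a circuit of $H/a$ and $e\in C$, then $C-e+a$ generates $e$ by (i). Every element added on the way is in $Q$, so $e\in\mathrm{cl}_L(C-e+a)$. Consequently, restricting $L$ to the ground set of $H$ and contracting $a$ gives exactly $H/a$. □

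We call $K$ the *valve* and put $\theta=1-1/|\mathcal D|$. A *chain of $p$ valves* in $N$ consists of nodes $z_0,\dots,z_p$ and disjoint copies $E_1,\dots,E_p\subseteq N$ of $E$, where $z_{t-1}$ is the copy of $a$ in $E_t$. Either $z_p=z_0$, or $z_p$ lies outside all the copies. The copies of $b,c$ are denoted by $b_t,c_t$.

A directed graph $G$ over $N$ *has setting* $(D_1,\dots,D_p)\in\mathcal D^p$ if:

- for $1\le t\le p$, the nodes of $E_t-z_{t-1}$ have the same parents as in $D_t$;
- for $1\le t\le p$, the parents of $z_t$ are $b_t$ and $c_t$;
- deleting the arrows into any one of $z_0,\dots,z_p$ makes $G$ acyclic.

**LEMMA 5** Let $L$ be a loopless matroid on $N$ with no $H/a$-minor. The settings of all graphs violating the inequality of $L$ form at most a fraction $\theta^p$ of $\mathcal D^p$.

**Proof:** Let $G$ have setting $(D_1,\dots,D_p)$ and violate the inequality. Its set $Z$ of unspanned nodes has fewer than $r(L)$ elements. Deleting the arrows into $z_t$ gives a DAG whose unspanned nodes $Z+z_t$ span $L$. Hence, for $0\le t\le p$, the set $Z+z_t$ is a basis and $z_t\notin\mathrm{cl}_L(Z)$.

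Let $t\ge1$. The unspanned nodes of $D_t$ lie in $Z+z_{t-1}$, so $D_t$ is tight for $L|E_t$. If $L|E_t$ were free, then $b_t,c_t\in Z$. Since $z_t$ is spanned in $G$, this would give $z_t\in\mathrm{cl}_L(Z)$, which is false. By Lemma 4, at most $|\mathcal D|-1$ members of $\mathcal D$ are tight for $L|E_t$. This holds for every $t$. □

### 4.3 PROOFS WITHOUT ORDERING VARIABLES

**THEOREM 2** *For every proper minor-closed class $\mathcal M$ there is $\delta>0$ such that, for infinitely many $n$, some binary database over $n$ variables with $O(n^8)$ rows has the following properties under BIC with parent limit two.*

*(a) The inequality of one connected matroid and $\eta\ge0$ imply $\langle o,\eta\rangle\le\mathrm{opt}$.*

*(b) Every proof of optimality from $\mathcal R(\mathcal M,\delta n)$ that does not involve ordering variables uses at least $2^{\delta n}$ inequalities.*

**Proof:** Let $N$ be a chain of $p\ge2$ valves with $z_p=z_0$, so that $n=p|E|$. Make $z_0,\dots,z_{p-1}$ parallel and attach a copy of $K$ at each by parallel connection. This gives a connected matroid $M$ of rank $1+p(r(K)-1)$.

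Each setting determines a triangular graph with $r(M)-1$ sources. Deleting the arrows into $z_0$ gives the DAG required by Lemma 3, which supplies the database and (a).

These graphs satisfy every $(p-1)$-local inequality in $\eta$. Indeed, such an inequality ignores the families of some $z_t$, and deleting the arrows into $z_t$ leaves a DAG.

If a proof from $\mathcal R(\mathcal M,p-1)$ uses fewer than $\theta^{-p}$ inequalities, Lemma 5 gives a setting whose graph satisfies all of them. Its vector is integral, so it satisfies the path inequalities of some leaf. But its value is $\mathrm{opt}+\gamma$, a contradiction. Any sufficiently small $\delta$ now gives (b). □

### 4.4 PROOFS WITH ORDERING VARIABLES

Ordering variables exclude all cyclic graphs with polynomially many constraints, so the preceding argument fails for them. The exponential gap nevertheless persists.

**THEOREM 3** *Let $\mathcal M$ be a proper minor-closed class. For infinitely many $n$ there are a binary database over $n$ variables with $O(n^8)$ rows and a connected matroid $M$ on these variables with the following properties under BIC with parent limit two.*

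*(a) The inequality of $M$ and $\eta\ge0$ imply $\langle o,\eta\rangle\le\mathrm{opt}$.*

*(b) Every proof of optimality from $\mathcal R(\mathcal M,n^{1/7})$ has size at least $2^{n^{1/7}}$.*

*If $\mathcal M$ omits a $\mathrm{GF}(q)$-representable matroid, then $M$ can be chosen $\mathrm{GF}(q)$-representable.*

**Proof:** *The matroid.* Work over $\mathrm{GF}(q)$ in the representable case and over $\mathrm{GF}(2)$ otherwise. Take a vector space with basis $z$, $u_i$, $v_j$, $e_{ij}$, where $1\le i,j\le p$. Let $U_l$ be the sum of the first $l$ terms of $u_1,\dots,u_p,-v_1,\dots,-v_p$. Then
$$(U_{2p}+z)-\sum_i\Big(u_i+\sum_je_{ij}\Big)+\sum_j\Big(v_j+\sum_ie_{ij}\Big)=z. \tag{3}$$
We use (3) to express by linear algebra that no $y\in Y$ accepts a perfect matching, in the spirit of (Babai, Gál, Wigderson, 1999).

The following nodes are named by the vectors they carry. Nodes with different names or indices are distinct, even if their vectors coincide.

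- The *colour nodes* are $u_i+\lambda z$ and $v_j+\lambda z$ for $\lambda\in\{0,1\}$; $U_l+\lambda z$ for $2\le l\le2p$ and $\lambda\in\{0,\dots,p\}$; and $u_i-v_j$.
- The *matching nodes* are $e_{ij}$, $e_{ij}+u_i$ and $e_{ij}+v_j$; and $e_{i1}+\dots+e_{il}+\lambda u_i$ and $e_{1j}+\dots+e_{lj}+\lambda v_j$ for $2\le l\le p$ and $\lambda\in\{0,1\}$.
- The *central nodes* are a starred copy of each $u_i+\lambda z$ and $v_j+\lambda z$; the $2p$ partial results of (3) obtained by adding one bracket at a time, the last of which is called $z_0$; and nodes $z_1,\dots,z_p$ carrying $z$.

Let $M_0$ be the matroid of these vectors. Obtain $M$ by attaching a copy of $K$ at each of $z_0,\dots,z_{p-1}$ by parallel connection. The new nodes also count as central. The ground set $N$ contains a chain of $p$ valves and has $n=\Theta(p^2)$ elements, and
$$r(M)=1+2p+p^2+p\,(r(K)-1).$$
Parallel connection preserves representability over a given field, which gives the last assertion of the theorem.

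*The graphs.* For $x\in X$, $y\in Y$ and a setting, we define a graph $G(x,y)$ and a total order by placing the nodes in five phases. To *sum* a list of nodes means to place its successive partial sums, each with the preceding partial sum and the next summand as parents.

1. Place $u_i+y(u_i)z$ and $v_j+y(v_j)z$ as sources. Sum them, the latter with negative signs. Since $y\in Y$, this ends at $U_{2p}+z$. For all $i,j$ with $y(u_i)=y(v_j)$, place $u_i-v_j$ with the two corresponding sources as parents.

2. Place as sources $e_{ij}$ for $j\ne x(i)$ and $e_{ij}+v_j$ for $j=x(i)$. For $j=x(i)$, place the *critical node* $e_{ij}+u_i$ with parents $e_{ij}+v_j$ and $u_i-v_j$, whether or not the latter has been placed. For each $j$, sum the $p$ sources with second index $j$. For each $i$, sum the $p$ sources with first index $i$, using the critical node in place of $e_{ij}+v_j$. These sums end at the remaining brackets of (3).

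3. Sum the brackets of (3) with their signs, ending at $z_0$. For $t=1,\dots,p$, place $E_t-z_{t-1}$ according to $D_t$, and then $z_t$ with parents $b_t,c_t$. Next, take each source of phase 1. Place the starred copy of the node with the other value of $\lambda$, whose parents are that source and $z_p$. Then place the starred copy of the source, whose parents are the starred node just placed and $z_p$.

4. Place the remaining matching nodes. Each differs from a node of phase 2 by $\pm u_i$ or $\pm v_j$. Its parents are that node and the starred $u_i$ or $v_j$.

5. Place the remaining colour nodes. A node $u_i-v_j$ gets the starred $u_i$ and $v_j$ as parents. The others are reached from nodes of phase 1 by changing $\lambda$ in steps of one. Each gets the preceding node and $z_p$ as parents.

Make all free choices in phases 2 and 4 depend on $x$ only, and those in phases 1, 3 and 5 on $y$ and the setting only. The construction has four properties.

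(A) *$G(x,y)$ is triangular and has $r(M)-1$ sources.* Outside the valves and $z_1,\dots,z_p$, each child is a signed sum of its two parents, which are linearly independent. The set $\{z_t,b_t,c_t\}$ is a triangle because $z_t$ is parallel to $z_{t-1}$. The sources number $2p+p^2+p(r(K)-1)$.

(B) *The only arrows against the order lead from $u_i-v_j$ to the critical node $e_{ij}+u_i$, where $j=x(i)$ and $y(u_i)\ne y(v_j)$.* This is immediate from the phases.

(C) *$G(x,y)$ has the chosen setting.* Delete the arrows into some $z_t$. By (B), a remaining cycle would contain a critical node and a node $u_i-v_j$ of phase 5. The proper ancestors of the latter are now starred nodes, sources of phase 1 and nodes of the chain of valves. None of them is critical, so there is no cycle.

(D) *For a fixed setting, each coordinate of the point $P(x,y)=(\eta,\sigma)$ encoding the graph and the order depends on $x$ only or on $y$ only.* The parents of matching nodes depend on $x$, and all other parent sets on $y$. The comparison of a matching node with a matching or central node depends on $x$. Every other comparison depends on $y$, since a colour node precedes all non-colour nodes or follows them all.

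The triangles of (A) link every source of phases 1 and 2 to $z_0$, and each $z_t$ is parallel to $z_0$. Every other node of $M_0$ shares a triangle of $M_0$ with an earlier node. So $M_0$ is connected, and therefore so is $M$. By (A) and (C), Lemma 3 supplies the database and proves (a).

*The lower bound.* Suppose a proof as in (b) has size $s<2^{n^{1/7}}$, with $p$ large. Add the inequality $\langle o,\eta\rangle\ge\mathrm{opt}+\gamma$ to its set $\mathcal A$. The system at every leaf then has no real solution.

Since $n^{1/7}=O(p^{2/7})$, we have $s\,\theta^p<1$. By Lemma 5 there is a setting for which no $G(x,y)$ violates any matroid inequality from $\mathcal M$, or any $k$-cluster inequality, in $\mathcal A$. Fix this setting. By (D) we can write $P(x,y)=P'(x)+P''(y)$ as in § 3.1.

We claim that $f_J$ is fenced for every $J\in\mathcal A$. The matroid and $k$-cluster inequalities hold at all points $P(x,y)$. So does the added inequality, by Lemma 3. For these the empty matching is a fence.

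Now let $J$ be local, involving only the families of nodes in a set $C$ with $|C|\le n^{1/7}\le w$. Given $x$, let $\xi$ consist of the pairs of $x$ whose critical nodes lie in $C$. If $y$ accepts $\xi$, then by (B) no arrow into $C$ goes against the order. Deleting all arrows into nodes outside $C$ then gives a feasible point, without changing any variable of $J$. So $P(x,y)$ satisfies $J$, and $\xi$ is a fence.

By Lemma 1, the indicator function of $X$ has a derivation from fenced functions of length
$$(2s)^{O(\log p)}=2^{O(p^{2/7}\log p)}.$$
Since $2/7<0.3$, this is less than $2^w$ for large $p$, contradicting Lemma 2. □

## 5 A SEPARATION ALGORITHM

To turn a short proof into a fast computation, one must find the inequality. For the binary instances of Theorem 3 this is possible.

Let $\chi(a\,|\,B)\in\mathrm{GF}(2)^N$ be the indicator vector of $B+a$. For a subspace $W\subseteq\mathrm{GF}(2)^N$, the *parity inequality* is
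$$\sum_{(a|B)\,:\ \chi(a|B)\in W}\eta(a\,|\,B)\ \le\ \dim W. \tag{4}$$
It is valid because, along a topological order, the vectors of the families of a DAG are linearly independent.

**THEOREM 4** *Let $\Upsilon$ be an explicit list of permitted families, with any parent limit $\kappa$.*

*(a) Given a rational $\eta\ge0$ satisfying the convexity constraints, one can find in polynomial time a most violated parity inequality, or decide that none is violated. In the first case one also finds a connected binary matroid whose inequality is violated.*

*(b) A linear objective can be maximized subject to non-negativity, convexity and all parity inequalities in polynomially many arithmetic operations.*

*(c) The inequality of every binary matroid whose circuits all have more than $\kappa$ elements is a parity inequality. For $\kappa=2$ these are the simple binary matroids.*

**Proof:** The vectors $\chi(a\,|\,B)$ define a matroid on the set of families $\Upsilon$, with rank function $\hat r$. For $\eta\ge0$, the largest violation in (4) is
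$$\max_{\Phi\subseteq\Upsilon}\ \big(\eta(\Phi)-\hat r(\Phi)\big).$$
Indeed, one passes from $W$ to the families with vectors in $W$, and from $\Phi$ to its span. Cunningham's (1984) algorithm finds a maximizer in polynomial time.

Suppose (4) is violated for $W$, and let $L$ be the binary matroid on $N$ with cycle space $W$. Its connected components can be computed in polynomial time, and their nullities sum to $\dim W$. If $\chi(a\,|\,B)\in W$, then $a$ lies in a circuit of $L$ contained in $B+a$. Each loop contributes 1 to $\dim W$ and, by convexity, at most 1 to the left side of (4). Coloops contribute nothing. Hence the inequality of some component with at least two elements is violated. This proves (a).

The constraints in (b) describe the intersection of the independence polytopes of two matroids on $\Upsilon$. One has rank function $\hat r$. The other is the partition matroid allowing one family per node. So (b) follows from weighted matroid intersection (Edmonds, 1979).

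For (c), let $W$ be the cycle space of the matroid. Since $|B+a|\le\kappa+1$, the conditions $a\in\mathrm{cl}(B)$ and $\chi(a\,|\,B)\in W$ both say that $B+a$ is a circuit. □

**Example 1** Let $N$ be the six edges of the complete graph on four vertices. Put $\eta(a\,|\,B)=1/3$ if $B+a$ is one of its four triangles, and 0 otherwise.

This point satisfies all $k$-cluster inequalities. For $k=1$, the left side is at most $2|C|/3\le|C|-1$ on clusters with $|C|\ge3$, and at most $2/3$ on pairs. For $k=2$, it counts the triangles within $C$, of which there are at most $|C|-2$. For $k\ge3$ it vanishes.

However, the four triangles span a space $W$ of dimension 3, while the left side of (4) equals 4. The algorithm therefore finds a violated inequality.

**COROLLARY 1** *Let $\mathcal M$ be a minor-closed class omitting a binary matroid, for example the class of matroids with no Fano minor. For infinitely many $n$ there is a binary database of polynomial size for which, under BIC with parent limit two, the relaxation in Theorem 4(b) has value $\mathrm{opt}$, while every proof of optimality from $\mathcal R(\mathcal M,n^{1/7})$ has size at least $2^{n^{1/7}}$.*

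**Proof:** Apply Theorem 3 with $q=2$, and let $W$ be the cycle space of $M$. It contains all triangles and has dimension $\nu(M)$. By the proof of Lemma 3, (4) and $\eta\ge0$ imply $\langle o,\eta\rangle\le\gamma\,\nu(M)=\mathrm{opt}$. □

## 6 CONCLUSIONS

Corollary 1 confirms, in the worst-case sense, the hope that matroid inequalities can accelerate exact learning. On its instances the optimal score is certified in polynomial time. A branch-and-cut solver needs exponentially many steps there, even with all $k$-cluster inequalities, ordering variables, split cuts and ideal branching. Adding all graphic matroids, or all matroids representable in characteristic other than two, does not change this.

Theorem 3 shows that no excluded minor is harmless. A finite catalogue together with the graphic matroids lies in a proper minor-closed class. So do all representable matroids, and hence some binary databases are solved exponentially faster with the inequality of a non-representable matroid. Likewise, every proper minor-closed subclass of the $\mathrm{GF}(q)$-representable matroids is exponentially weaker than the whole class.

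The databases are constructed for the purpose, and we make no claim about typical data. Nor does Theorem 4 separate all matroid inequalities; in particular, it does not replace the cluster inequalities. Whether parity inequalities help on benchmark problems is a question for experiments. On the theoretical side, we leave open whether the bound in Theorem 3 can be raised to $2^{\Omega(n)}$.
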